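# The Price of Hierarchy in Federated Ensemble Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated distillation, each network sector distills its ensemble into one student, and these students form the ensemble of the next level. We ask how much is lost relative to a single flat distillation of all client models. For squared loss and arbitrary model classes, we determine the worst-case loss ratio over $h$ levels of randomly formed sectors of size $K$. The ratio is asymptotic to $(h+1)/2$ when $h\ll\sqrt K$, and to $\frac{3\sqrt3}{2}\sqrt K\,e^{h/\sqrt K}$ when $\sqrt K\ll h\ll K$. One explicit formula covers both regimes, the transition between them, and inexact distillation. No choice of sectors avoids this loss. For arbitrary sectors, the ratio is exactly $2+\sqrt2$ at two levels and lies between $2^h-1$ and $2^h$ in general. Under cross-entropy it is already unbounded at two levels. Finally, anchoring the students to a common model prevents exponential growth if and only if the anchor weighs at least as much as the teacher.

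## 1. Introduction

Ensemble distillation aggregates models in federated learning (FL) by fitting a student to their average prediction. FedDF [9] does this once, at a server holding every client model. To save communication, Chowdhury, Liang, Tizghadam and Albanese [4] move the distillation to a leader in each network sector. Their FedHEAD+ scheme then distills the ensemble of the leaders' students again at the server. Its final teacher is therefore an average of approximations to averages.

What does this repetition cost? The analysis in [4] assumes that each distillation loss is uniformly close to the true loss, so the quality of the final teacher enters as a hypothesis. If the model class is convex as a set of functions, exact distillation is averaging and hierarchy costs nothing. A fixed neural architecture is generally not such a class. One might still expect the cost to vanish when sectors are large and, as in the experiments of [4], randomly drawn, since every sector ensemble is then close to the global one.

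We show that the cost does not vanish, and we compute it. Distillation can turn disagreement within sectors into a bias shared by all sectors, which later averaging cannot remove. Earlier work is discussed in Appendix A. Our contributions are the following.

- For random sectors, we prove matching upper and lower bounds on the loss ratio, including the leading constant, throughout the range $h=o(K)$. Sector size $K$ and relative distillation error $\eta$ enter through the single parameter $K^{-1/2}+\eta/2$.

- For arbitrary sectors, we find the exact two-level ratio $2+\sqrt2$ and the $h$-level ratio to within an additive $1$. The closest existing argument, from distributed voting [3], gives $9$ and $(2^h-1)^2$, and gains nothing from random sectors.

- We analyze cross-entropy distillation and regularization toward a common model. The first has no finite price. The second has a sharp stability threshold that does not depend on $K$.

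## 2. Preliminaries

We identify a model with its prediction function, an element of a real Hilbert space $\mathcal H$. The main example is the space of logit or probability vectors that are square integrable under the input distribution. The model class $\mathcal F\subseteq\mathcal H$ is an arbitrary set. After local training, $N$ equally weighted clients hold models $f_1,\dots,f_N\in\mathcal F$, not all equal. Their ensemble and variance are

$$\mu=\tfrac1N\textstyle\sum_i f_i,\qquad V=\tfrac1N\sum_i\|f_i-\mu\|^2 .$$

The global loss of a model $g$ is

$$\mathcal L(g)=\tfrac1N\textstyle\sum_i\|g-f_i\|^2=V+\|g-\mu\|^2. \tag{1}$$

If the clients share an input distribution and $f_i$ is the regression function of client $i$, this is the usual FL objective with the label noise subtracted. Minimizing (1) over $\mathcal F$ is the same as distilling $\mu$. Writing $d=\operatorname{dist}(\mu,\mathcal F)$, the loss of ideal flat distillation is thus

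$$\mathcal L^*=V+d^2,\qquad\text{where } d^2\le V. \tag{2}$$

The inequality holds because every $f_i$ is a candidate student.

## 3. The Price of Hierarchical Ensemble Distillation

### 3.1. Description of Hierarchical Distillation

Let $K\ge2$, $h\ge1$ and $N=K^h$. The client models form level $0$. For $l=1,\dots,h$, the models of level $l-1$ are split into sectors of size $K$. Each sector $v$ averages its models into a teacher $y_v$ and produces a student $x_v\in\mathcal F$. These students form level $l$. The single model at level $h$ is the output $g$. The case $h=2$ models the two distillation phases in one round of FedHEAD+.

**Definition 1 (Accurate distillation)** *For $\eta\in[0,1]$, distillation is $\eta$-accurate if $\|x_v-y_v\|^2\le(1+\eta)\operatorname{dist}(y_v,\mathcal F)^2$ in every sector. It is exact if $\eta=0$.*

This definition allows for optimization error and for distillation on a leader's own data. Suppose that, on the span of $\mathcal F$, the squared norm induced by that data lies between $a\|\cdot\|^2$ and $(1+\eta)a\|\cdot\|^2$ for some $a>0$. Then the leader's minimizer is $\eta$-accurate.

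The sectors are *random* if each split is uniform and independent of everything at lower levels. The *price of hierarchy* is

$$P_\eta(K,h)=\sup\ \mathbb E[\mathcal L(g)]/\mathcal L^*,$$

where the sectors are random and the supremum is over $\mathcal H$, $\mathcal F$, the client models, and all $\eta$-accurate distillation rules. We write $P^{\rm arb}(K,h)$ for the corresponding supremum with arbitrary sectors and exact distillation.

### 3.2. Analysis for Random Sectors

A planar example with two sectors shows why large random sectors still lose. Let

$$\mathcal F=\{(0,\pm1),\ (0.7,\pm0.7),\ (1.39,0)\},$$

with half of the clients at each of $(0,\pm1)$. Split them randomly into two equal sectors of large odd size. With high probability the teachers are $(0,\pm\delta)$ for a small $\delta\ne0$, and the students are $(0.7,\pm0.7)$. Both students are optimal for (1). Yet their ensemble $(0.7,0)$ distills to $(1.39,0)$, which is worse than every client model.

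Our main theorem determines how far this effect can compound. Let $T_0=\frac12\ln3$ and

$$\Psi(T)=\begin{cases}\frac12\,(e^{2T}-1), & 0\le T\le T_0,\\[2pt] \big(3e^{(T-T_0)/2}-2\big)^2, & T\ge T_0.\end{cases}$$

Throughout, $O(\cdot)$ denotes a quantity of either sign with an absolute implied constant.

**Theorem 2** *Let $K\ge2$, $h\ge1$, $\eta\in[0,1]$ and $\theta=K^{-1/2}+\eta/2$. Then*

$$P_\eta(K,h)=\frac12\left(1+\frac{\Psi(\theta h)}{\theta}\right)e^{O(\theta+\theta^2h)}. \tag{3}$$

*The lower bound is given by a finite class on which it holds for every choice of sectors. For $\eta=0$, every student in that instance is the unique minimizer of its distillation loss.*

The formula has the following consequences.

**Remark 3** *If $\theta h\to0$, then $P_\eta(K,h)\sim(h+1)/2$. In particular, $P_0(K,2)\to3/2$ as $K\to\infty$. If $\theta h\to\infty$ and $\theta^2h\to0$, then $P_\eta(K,h)\sim\frac{3\sqrt3}{2\theta}e^{\theta h}$. For every fixed $K\ge2$ the price is exponential in the depth, since $P_0(K,h)\ge\frac14(1+K^{-1/2}-K^{-1})^{h-1}$.*

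The proof treats the variance of a level as a budget. Moving the mean by $s$ spends $s^2$, while sampling noise and distillation error refund a fraction $2\theta$ of the variance per level. This alone would allow growth $e^{2\theta h}$. However, a student must also compete with the models two levels below it. This second constraint halves the exponent and produces the change of formula at $T_0$. The full argument is in Appendix B.

### 3.3. Extensions

**Arbitrary sectors.** Sectors that correspond to organizations need not be random.

**Theorem 4** *For all $K\ge2$ and $h\ge1$, we have $2^h-1\le P^{\rm arb}(K,h)\le2^h$. Moreover, $P^{\rm arb}(K,2)=2+\sqrt2$.*

**Cross-entropy.** Now let models output class probabilities. Replace the squared distance, both in distillation and in (1), by the expected Kullback–Leibler (KL) divergence from the teacher or client model to the student.

**Theorem 5** *For each $K\ge2$ there is $c_K>0$ such that the following holds for all sufficiently large $B$. There is a finite class of binary classifiers with logits in $[-B,B]$, and there are $K^2$ client models in it, for which exact two-level KL distillation gives $\mathcal L(g)/\mathcal L^*\ge c_KB/\ln B$ for every choice of sectors.*

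**Anchored distillation.** FedHEAD starts all sector students from one common model and stops them early. As a stylized version of this, we return to squared loss, fix an anchor $z\in\mathcal F$ and a weight $\lambda\in[0,1]$, and let every student minimize

$$(1-\lambda)\|x-y_v\|^2+\lambda\|x-z\|^2\quad\text{over }x\in\mathcal F. \tag{4}$$

**Theorem 6** *If $\lambda\ge1/2$, then for all instances and sectors, $\|g-z\|^2\le(2-2\lambda)^{2h}\mathcal L(z)$ and $\mathcal L(g)\le4\mathcal L(z)$. If $\lambda<1/2$, then for all $K$ and $h$ there is an instance on which, for every choice of sectors,*

$$\mathcal L(g)\ge(r^h-1)^2\mathcal L(z),\qquad r=\sqrt{1+(1-2\lambda)(K^{-1/2}-K^{-1})}.$$

Thus a weight below $1/2$ permits exponential growth, and a weight above $1/2$ makes the output collapse to the anchor as $h$ grows. The last observation shows that the price does not come from sending only one model per link.

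**Remark 7** *Suppose that each sector below the top forwards the model of an independently and uniformly chosen member, and only the server distills, exactly. Then $\mathbb E[\mathcal L(g)]\le(1+2K^{-1/2}+4K^{-1})\mathcal L^*$ for every depth and every fixed hierarchy.*

These statements are proved in Appendices C and D.

## 4. Conclusion

We have determined the worst-case cost of distilling ensembles of distilled models. Random sectors reduce it from about $2^h$ to $(h+1)/2$, but only for depths well below $\sqrt K$. For large $K$, a random leader that forwards its own model has a better worst-case guarantee than one that distills its sector perfectly. Our results concern a single aggregation, and the hard classes are constructed for the purpose. We do not determine the price for a particular neural architecture or its effect over many rounds of local training.

# Supplementary Material

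## Appendix A. Related Works

**Theory of ensemble distillation.** Liu and Ihler [10] show that KL averaging of local estimates loses nothing in full exponential families, and relate its loss in other families to curvature. Thapa et al. [13] characterize, within a class of density fusion rules, those that do not depend on the order of aggregation. Distillation in FL has been analyzed for kernel regression [2, 11], where [2] shows that repetition can degrade the model. It has also been analyzed under strong convexity [4] and, for gossip networks, under kernel and alignment assumptions [5]. An exact student is a Fréchet mean in a subset of a Hilbert space, for which [12] gives one-level statistical rates. These works do not bound the loss of a hierarchy over an arbitrary class.

**Distributed voting and clustering.** The closest results concern elections by districts. Anshelevich et al. [3] prove the tight two-level ratio $3$ for unsquared metric costs. Their triangle-inequality argument, applied to $\sqrt{\mathcal L}$ level by level, gives $P^{\rm arb}(K,h)\le(2^h-1)^2$. Randomized two-level rules are studied in [1], and average-case districts are examined by simulation in [6]. The analysis of divide-and-conquer clustering [7] likewise loses a constant factor per level.

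The lower bound $2^h-1$ in Theorem 4 is a tie-free analogue of the familiar gerrymandering of recursive majority. Remark 7 uses the standard sampling argument for means [8]. We know of no earlier counterpart to Theorem 2.

## Appendix B. Proof of Theorem 2 and Remark 3

### B.1. Notation

Put $q=K^{-1/2}$ and $p=q+\eta(1+q^2)$, so that $p+q=2\theta+O(\theta^3)$. Let $\mu_l$ be the average of the level-$l$ models. Then $\mu_0=\mu$ and $\mu_h=g$, and the teachers of level $l$ average to $\mu_{l-1}$. With $\operatorname{avg}$ taken over level $l$, define nonnegative numbers $\sigma_l,s_l,b_l,\tau_l$ by

$$V_l=\sigma_l^2=\mathbb E\operatorname{avg}\|x_v-\mu_l\|^2,\qquad s_l^2=\mathbb E\|\mu_l-\mu_{l-1}\|^2,$$

$$b_l^2=\mathbb E\operatorname{avg}\|y_v-\mu_{l-1}\|^2,\qquad \tau_l^2=\mathbb E\operatorname{avg}\|(x_v-\mu_l)-(y_v-\mu_{l-1})\|^2 .$$

Here $V_0=V$. Expanding the square and applying the triangle inequality give

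$$\mathbb E\operatorname{avg}\|x_v-y_v\|^2=s_l^2+\tau_l^2,\qquad|\sigma_l-b_l|\le\tau_l,\qquad\mathbb E\|g-\mu\|^2\le\Big(\sum_{l=1}^hs_l\Big)^2. \tag{5}$$

We also use three elementary facts: $\Psi(T)\ge T$, $\Psi(T_0)=1$, and $\ln\Psi$ is Lipschitz on $[T_0/2,\infty)$. Let $n_0=\lfloor T_0/\theta\rfloor$, and let $\theta_0$ be a sufficiently small absolute constant.

### B.2. Upper Bound

**Lemma 8** *For random sectors and $\eta$-accurate distillation,*

$$(1-q)V_l+s_l^2\le(1+p)V_{l-1}\qquad(l\ge1), \tag{6}$$

$$(1-q)V_l+s_l^2\le pV_{l-1}+V_{l-2}+s_{l-1}^2\qquad(l\ge2), \tag{7}$$

$$(1-q)V_1+s_1^2\le pV+d^2. \tag{8}$$

**Proof** Let $D_l=\mathbb E\operatorname{avg}\operatorname{dist}(y_v,\mathcal F)^2$. The models of any level $j<l$ belong to $\mathcal F$. Averaging their squared distances to the teachers of level $l$ gives

$$D_l\le b_l^2+V_j+\mathbb E\|\mu_j-\mu_{l-1}\|^2.$$

Hence $D_l\le b_l^2+C$ holds for $C=V_{l-1}$ and, if $l\ge2$, for $C=V_{l-2}+s_{l-1}^2$. Comparing with a fixed element of $\mathcal F$ shows that it also holds for $l=1$ and $C=d^2$. For each such $C$, Definition 1 and (5) give

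$$s_l^2+(\sigma_l-b_l)^2\le D_l+\eta D_l\le b_l^2+C+\eta(b_l^2+V_{l-1}).$$

Given level $l-1$, each teacher is the mean of $K$ samples drawn without replacement, so $b_l\le q\sigma_{l-1}$. Thus $2\sigma_lb_l\le q(V_l+V_{l-1})$, and we obtain $(1-q)V_l+s_l^2\le pV_{l-1}+C$. ■

**Lemma 9** *Any nonnegative numbers $V_0,\dots,V_h$ and $s_1,\dots,s_h$ that satisfy (6) for $l\ge1$ and (7) for $l\ge3$ obey*

$$\theta\Big(\sum_{l=1}^hs_l\Big)^2\le\Psi(\theta h)\,e^{O(\theta+\theta^2h)}\,V_0 .$$

**Proof** Write $\sigma_l=\sqrt{V_l}$.

*Short stretches of levels.* Let $\gamma=(1+p)/(1-q)=e^{2\theta+O(\theta^2)}$. By (6), $V_l+s_l^2\le\gamma V_{l-1}$. Telescoping gives $\sum_{i=1}^n\gamma^{-i}s_{k+i}^2\le V_k$. By Cauchy–Schwarz and comparison with an integral,

$$\theta\Big(\sum_{i=1}^ns_{k+i}\Big)^2\le V_k\,\theta\sum_{i=1}^n\gamma^i=V_k\,\frac{e^{2\theta n}-1}{2}\,e^{O(\theta+\theta^2n)}. \tag{9}$$

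Taking $k=0$ and $n=h$ proves the lemma if $h\le n_0$. It also proves it if $\theta\ge\theta_0$, because then $\theta h=O(\theta^2h)$. Assume from now on that $h>n_0$ and $\theta<\theta_0$.

*Growth of the variance.* Let $\Lambda>1$ solve $(1-q)\Lambda=p+1/\Lambda$. Then $\Lambda=e^{\theta+O(\theta^2)}$. Define

$$E_l=(1-q)V_l+s_l^2+V_{l-1}/\Lambda .$$

For $l\ge3$, inequality (7) gives

$$E_l\le(p+1/\Lambda)V_{l-1}+s_{l-1}^2+V_{l-2}\le\Lambda E_{l-1}.$$

By (6), $E_2\le(2+p)\gamma V_0$ and $E_l\ge\big(1-q+\frac1{\Lambda\gamma}\big)V_l$. Both coefficients are $2+O(\theta)$. Together with $V_1\le\gamma V_0$, this yields

$$\sigma_l\le e^{\theta l/2+O(\theta+\theta^2h)}\sigma_0\qquad(0\le l\le h). \tag{10}$$

*Overall bound.* By (6),

$$s_l^2\le(p+q)\sigma_{l-1}^2+(1-q)(\sigma_{l-1}^2-\sigma_l^2)\le(p+q)\sigma_{l-1}^2+2(1-q)\sigma_{l-1}(\sigma_{l-1}-\sigma_l).$$

Combining this with $2\sqrt\theta\,\sigma_{l-1}s_l\le\theta\sigma_{l-1}^2+s_l^2$ gives

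$$\sqrt\theta\,s_l\le\tfrac12(\theta+p+q)\sigma_{l-1}+(1-q)(\sigma_{l-1}-\sigma_l). \tag{11}$$

This also holds if $\sigma_{l-1}=0$, since (6) then forces $s_l=\sigma_l=0$.

Let $k=h-n_0$. By (9), $\sqrt\theta\sum_{l>k}s_l\le(1+O(\theta))\sigma_k$. We add (11) for $l=1,\dots,k$. The leading terms in $\sigma_k$ cancel, and (10) gives

$$\sqrt\theta\sum_{l=1}^hs_l\le\frac{3\theta}{2}e^{O(\theta)}\sum_{l=0}^{k-1}\sigma_l+\sigma_0+O(\theta)\sigma_k\le\big(3e^{\theta k/2}-2\big)\,e^{O(\theta+\theta^2h)}\sigma_0 .$$

The last step uses $\theta\sum_{l<k}e^{\theta l/2}\le2(e^{\theta k/2}-1)$ and $e^{\theta k/2}\le3e^{\theta k/2}-2$. The factor in parentheses equals $\sqrt{\Psi(T_0+\theta k)}$, and $T_0+\theta k=\theta h+O(\theta)$. ■

We now prove the upper bound in (3). By (8), the hypotheses of Lemma 9 remain true when $V_0$ is replaced by $(d^2+pV)/(1+p)$. Hence (5) gives

$$\mathbb E\|g-\mu\|^2\le G(d^2+pV),\qquad G=\theta^{-1}\Psi(\theta h)e^{C(\theta+\theta^2h)}\ge1,$$

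for an absolute constant $C>0$. Since $d^2\le V$,

$$\frac{\mathbb E[\mathcal L(g)]}{\mathcal L^*}\le\frac{V+Gd^2}{V+d^2}+pG\le(1+2p)\,\frac{1+G}{2}.$$

As $1+2p=e^{O(\theta)}$, this is the required bound.

### B.3. Lower Bound

Define

$$c=\sqrt{(1+\eta)(1-q^2)},\qquad w(\rho)=\sqrt{c^2-(\rho-q)^2}.$$

Let $\rho_+$ be the positive root of

$$\rho(\rho-q)=(1+\eta/2)(1-q^2). \tag{12}$$

Then $\rho_+>1$ and $w(\rho_+)^2=\rho_+^2-1$. For $q<\rho<\rho_+$ we have $w(\rho)^2>\rho^2-1$, and also $w(\rho)^2-(1-\rho^2)\ge2q(\rho-q)>0$. Therefore $w(\rho)^2>|1-\rho^2|$ on this interval.

**Lemma 10** *For any $\rho_1,\dots,\rho_h\in[q,\rho_+]$,*

$$P_\eta(K,h)\ge\frac12\Big(1+\Big(\sum_{l=1}^h w(\rho_l)\,\rho_1\cdots\rho_{l-1}\Big)^2\Big).$$

*This bound is approached by instances with the properties stated in Theorem 2.*

**Proof** By continuity, we may assume that each $\rho_l$ is in the open interval. Put $\pi_0=1$ and $\pi_l=\rho_1\cdots\rho_l$. Choose $a_l>0$ with

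$$|\pi_l^2-\pi_{l-1}^2|\le a_l^2<\pi_{l-1}^2w(\rho_l)^2,$$

and set $t_0=0$ and $t_l=a_1+\dots+a_l$. Since $\sum a_l^2\le(\sum a_l)^2$ over any range of indices,

$$|\pi_i^2-\pi_j^2|\le(t_i-t_j)^2\quad\text{for all }i,j. \tag{13}$$

Let $e_0,\dots,e_N$ be orthonormal. For every $l\in\{0,\dots,h\}$ and every $S\subseteq\{1,\dots,N\}$ of size $K^l$, define

$$u_S=|S|^{-1/2}\sum_{i\in S}e_i,\qquad x_S=t_le_0+\pi_lu_S .$$

Let $\mathcal F$ consist of all the $x_S$, and let $f_i=x_{\{i\}}=e_i$. If $|S|=K^l$ and $|S'|=K^j$, then $0\le\langle u_S,u_{S'}\rangle\le q^{|j-l|}$.

We show by induction on $l$ that a level-$l$ sector covering the clients $S$ may output $x_S$. However $S$ was divided below it, its teacher is $y_S=t_{l-1}e_0+q\pi_{l-1}u_S$. Hence

$$\|x_S-y_S\|^2=a_l^2+\pi_{l-1}^2(\rho_l-q)^2<(1+\eta)(1-q^2)\pi_{l-1}^2 .$$

Every other $x_{S'}$ with $|S'|=K^l$ is strictly farther from $y_S$. Suppose instead that $|S'|=K^j$ with $j\ne l$, and put $m=\sqrt{(t_j-t_{l-1})^2+\pi_j^2}$. Then $m\ge\pi_j$, and $m\ge\pi_{l-1}$ by (13). Therefore

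$$\|x_{S'}-y_S\|^2\ge m^2-2q^2\pi_{l-1}m+q^2\pi_{l-1}^2\ge(1-q^2)\pi_{l-1}^2 .$$

So $x_S$ is $\eta$-accurate, and it is the unique nearest point when $\eta=0$.

The output has coordinate $t_h$ along $e_0$, whereas $\mu$ has coordinate $0$. Since $\mathcal L^*\le2V$ and $V\le1$, the ratio is at least $(1+t_h^2)/2$. Finally, let each $a_l$ increase to $\pi_{l-1}w(\rho_l)$. ■

It remains to choose the $\rho_l$. The maximum of the sum in Lemma 10 is $R_h$, where

$$R_0=0,\qquad R_{n+1}=\Phi(R_n),\qquad\Phi(R)=\max_{q\le\rho\le\rho_+}\{w(\rho)+\rho R\}.$$

The map $\Phi$ is increasing. If $\theta\ge\theta_0$, then $\Psi(\theta h)/\theta\le e^{O(\theta^2h)}$, and the lower bound in (3) follows from $P_\eta\ge1$. So assume $\theta<\theta_0$. The definitions and (12) give

$$q+c=e^{\theta+O(\theta^2)},\qquad\rho_+=e^{\theta/2+O(\theta^2)},\qquad w(\rho_+)^2=\theta e^{O(\theta)}.$$

**Shallow hierarchies.** Let $R_*=(\rho_+-q)/w(\rho_+)$, so that $\theta R_*^2=e^{O(\theta)}$. For $0\le R\le R_*$, some $\rho\in[q,\rho_+]$ satisfies $(\rho-q)/w(\rho)=R$. This choice gives

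$$\Phi(R)^2\ge\big(qR+c\sqrt{1+R^2}\big)^2\ge c^2+(q+c)^2R^2. \tag{14}$$

Define $r_n\ge0$ by $r_n^2=c^2\sum_{i=0}^{n-1}(q+c)^{2i}$. For $n\le n_0$ we have $\theta r_n^2=\Psi(\theta n)e^{O(\theta)}$. Let $n_1=n_0-C_1$ for a large absolute integer $C_1$, and take $\theta_0$ small enough that $\theta n_1\ge T_0/2$. Since $\Psi(\theta n_1)\le1-C_1\theta$, we have $r_n\le R_*$ for all $n\le n_1$. Induction using (14) gives $R_n\ge r_n$ in this range. Thus

$$\theta R_n^2\ge\Psi(\theta n)e^{O(\theta)}\qquad(n\le n_1).$$

**Deep hierarchies.** Let $h=n_1+k$ with $k\ge1$. Choosing $\rho=\rho_+$ in $k$ further applications of $\Phi$ gives

$$\sqrt\theta R_h\ge\rho_+^k\sqrt\theta R_{n_1}+\frac{\sqrt\theta\,w(\rho_+)}{\rho_+-1}(\rho_+^k-1)\ge e^{O(\theta)}\big(\rho_+^k+2(\rho_+^k-1)\big).$$

The last factor equals $\sqrt{\Psi(T_0+2k\ln\rho_+)}$, and $T_0+2k\ln\rho_+=\theta h+O(\theta+\theta^2h)$.

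In both cases $\theta R_h^2\ge\Psi(\theta h)e^{O(\theta+\theta^2h)}$. Lemma 10 now completes the proof of Theorem 2. ■

### B.4. Details of Remark 3

The two asymptotic statements follow from $\Psi(T)\sim T$ as $T\to0$ and $\Psi(T)\sim3\sqrt3\,e^T$ as $T\to\infty$. For $\eta=0$, equation (12) gives $\rho_+^2=1+q\rho_+-q^2\ge1+q-q^2$. In Lemma 10, take $\rho_l=\rho_+$ for $l<h$ and $\rho_h=q$. The last term of the sum is $c\rho_+^{h-1}$, and $c^2\ge1/2$. This gives the final claim.

## Appendix C. Proof of Theorem 4

### C.1. Upper Bounds

We keep the notation of Appendix B.1. The squared distance from an exact student to its teacher is at most the variance of its sector. Hence

$$s_l^2+\tau_l^2\le V_{l-1}-b_l^2. \tag{15}$$

Since $V_l\le(b_l+\tau_l)^2\le2(b_l^2+\tau_l^2)$, we get $s_l^2+V_l/2\le V_{l-1}$. Telescoping gives $\sum_l2^{1-l}s_l^2\le V$, so $(\sum_ls_l)^2\le(2^h-1)V$. Therefore $\mathcal L(g)\le2^hV\le2^h\mathcal L^*$.

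For $h=2$, write $s,b,\tau$ for $s_1,b_1,\tau_1$. Comparing the sector students with a fixed element of $\mathcal F$ gives $s^2+\tau^2\le b^2+d^2$. At the server, $s_2=\operatorname{dist}(\mu_1,\mathcal F)$ is at most $\sigma_1\le b+\tau$, and also at most $s+d$. Weighting these two bounds by $2-\sqrt2$ and $\sqrt2-1$ yields

$$s+s_2\le\sqrt2\,s+(2-\sqrt2)(\tau+b)+(\sqrt2-1)d .$$

We apply Cauchy–Schwarz with the identity

$$\frac{2+(2-\sqrt2)^2}{2+\sqrt2}+\frac{(2-\sqrt2)^2}{\sqrt2}+\frac{(\sqrt2-1)^2}{1+\sqrt2}=1,$$

and then use (15):

$$\begin{aligned}(s+s_2)^2&\le(2+\sqrt2)(s^2+\tau^2)+\sqrt2\,b^2+(1+\sqrt2)d^2\\&=(1+\sqrt2)(s^2+\tau^2+b^2)+(2+\sqrt2)d^2+(s^2+\tau^2-b^2-d^2)\\&\le(1+\sqrt2)V+(2+\sqrt2)d^2.\end{aligned}$$

Adding $V$ gives $\mathcal L(g)\le(2+\sqrt2)\mathcal L^*$.

### C.2. Lower Bounds

Let $v_1,\dots,v_K\in\mathbb R^2$ be distinct unit vectors that sum to zero.

**Two levels.** Put $\alpha=\sqrt2-1$ and $\omega=\sqrt{1+\alpha^2}$. Let $\mathcal F\subset\mathbb R\times\mathbb R^2\times\mathbb R^2$ consist of the points

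$$f_{mk}=(0,v_m,\omega v_k),\quad x_m=(1,\sqrt2v_m,0),\quad o=(-\alpha,0,0),\quad g=(1+\sqrt2,0,0),$$

where $f_{mk}$ is client $k$ of sector $m$. The nearest points to the teacher $(0,v_m,0)$ are its own clients, $o$ and $x_m$, all at distance $\omega$. If each sector outputs $x_m$, the server's teacher is $(1,0,0)$. Its nearest points are the $x_m$, $o$ and $g$, all at distance $\sqrt2$.

To remove the ties, move each $x_m$ a fraction $\varepsilon$ of the way to its teacher, and reduce the first coordinate of $g$ by $\sqrt\varepsilon$. For small $\varepsilon$ the output is then forced to be $g$. As $\varepsilon\to0$ we have $\mathcal L(g)\to8$, while $\mathcal L(o)=8-4\sqrt2$. The quotient tends to $2+\sqrt2$.

**Any depth.** Let $e$ be a unit vector orthogonal to the $v_k$, and let $\sqrt2\le\kappa<2$. Label the nodes of level $l$ by $(k_{l+1},\dots,k_h)$, and assign to such a node the model

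$$x=(\kappa e)^{\otimes l}\otimes(e+v_{k_{l+1}})\otimes\dots\otimes(e+v_{k_h}).$$

Let $\mathcal F$ consist of these points and $0$. The children of $x$ average to $x/\kappa$. A model $x'$ of level $j$ satisfies $\|x'\|^2=\kappa^{2j}2^{h-j}$ and $\langle x,x'\rangle\le\kappa^{j+l}2^{h-\max(j,l)}$. Hence

$$\frac{\|x'-x/\kappa\|^2-\|x/\kappa\|^2}{\|x'\|^2}\ge\begin{cases}1-(\kappa/2)^{l-j-1}\ge0,&j<l,\\ 1-2\kappa^{l-j-1}\ge0,&j>l.\end{cases}$$

The numerator vanishes at $x'=0$. Within level $l$ it is uniquely minimized at $x'=x$, where it is negative. So $x$ is the unique student, and $g=\kappa^he^{\otimes h}$.

Here $\mu=e^{\otimes h}$, $V=2^h-1$ and $\mathcal L(0)=2^h$. The ratio is at least $\big(2^h-1+(\kappa^h-1)^2\big)/2^h$, which tends to $2^h-1$ as $\kappa\to2$. ■

## Appendix D. Proof of Theorems 5 and 6 and Remark 7

### D.1. Proof of Theorem 5

Write $\operatorname{kl}$ for the KL divergence between Bernoulli distributions. Fix an instance from the proof of Lemma 10 with $h=2$ and $\eta=0$. Regard its $N+1$ coordinates as equally likely inputs. Map a point $x$ to the classifier that predicts $\frac12+\xi x_j$ on input $j$. This map is affine, so it commutes with averaging. As $\xi\to0$,

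$$\sum_j\operatorname{kl}\big(\tfrac12+\xi y_j,\tfrac12+\xi x_j\big)=2\xi^2\|x-y\|^2+o(\xi^2).$$

There are finitely many teachers and models. For a fixed small $\xi$, each $x_S$ therefore remains the unique best student for $y_S$, with a margin of at least some $m\in(0,1]$ in expected KL divergence. Both $\xi$ and $m$ depend only on $K$.

For $B\ge3$, add one more input with probability $\varepsilon=m/(4\ln B)$. On it, let $x_S$ predict $1/2$, $1/B$ or $e^{-B}$ according as $|S|$ is $1$, $K$ or $K^2$. For large $B$, all logits lie in $[-B,B]$.

Both $\operatorname{kl}(1/2,1/B)$ and $\operatorname{kl}(1/B,e^{-B})$ are at most $\ln B$. The new input thus costs each intended student at most $m/4$, and costs its competitors a nonnegative amount. The old inputs retain a margin $(1-\varepsilon)m>m/4$, so all students are unchanged. The output satisfies

$$\mathcal L(g)\ge\varepsilon\operatorname{kl}(1/2,e^{-B})\ge\varepsilon(B/2-\ln2),$$

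whereas $\mathcal L^*\le\mathcal L(f_1)$ is bounded independently of $B$. ■

### D.2. Proof of Theorem 6

Translate so that $z=0$, and put $\beta=1-\lambda$. Minimizing (4) is then the same as minimizing $J(x)=\|x\|^2-2\beta\langle x,y_v\rangle$.

**Strong anchor.** From $J(x_v)\le J(0)=0$ we get $\|x_v\|\le2\beta\|y_v\|$. Induction over the levels gives

$$\|g\|\le(2\beta)^h\tfrac1N\textstyle\sum_i\|f_i\|\le(2\beta)^h\sqrt{\mathcal L(0)}.$$

Also $\sqrt{\mathcal L(g)}\le\|g\|+\sqrt{\mathcal L(0)}$. Since $2\beta\le1$, both claims follow.

**Weak anchor.** Let $\beta>1/2$, $a^2=1/(2\beta-1)$ and $A=1+a^2=2\beta a^2$. Note that $1<r<1/q$. Take the vectors $u_S$ of Lemma 10. Choose $m_0,\dots,m_h$, orthogonal to all of them, with $\langle m_i,m_j\rangle=a^2r^{2\min(i,j)}$. Partial sums of orthogonal vectors of suitable lengths have this property. Let $\mathcal F$ consist of $0$ and the points $x_S=m_l+r^lu_S$ with $|S|=K^l$, and let $f_i=x_{\{i\}}$.

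Inductively, a level-$l$ sector covering $S$ has teacher $m_{l-1}+qr^{l-1}u_S$. For $|S'|=K^{l-1+j}$,

$$r^{-2(l-1)}J(x_{S'})=A\big(r^{2j}-r^{2\min(j,0)}\big)-2\beta qr^j\langle u_S,u_{S'}\rangle .$$

For $j\le0$ this is at least $-2\beta q^2$, and so is the value $0$ at the anchor. For $j\ge1$ it is at least $A(r^{2j}-1)-2\beta(qr)^j$, which increases strictly with $j$. At $j=1$, equality holds only for $S'=S$, where the value is

$$2\beta(q-q^2)-2\beta qr<-2\beta q^2 .$$

So $x_S$ is the unique student. Finally, $\|g\|=r^h\sqrt A$ and $\|f_i\|=\sqrt A$. Hence $\mathcal L(0)=A$ and $\mathcal L(g)\ge(r^h-1)^2A$. ■

### D.3. Details of Remark 7

The server's teacher $y$ is the average of $K$ independent client models, one drawn uniformly from each of its subtrees. Thus $\mathbb E y=\mu$ and $\mathbb E\|y-\mu\|^2\le q^2V$. Since $\|g-y\|\le d+\|y-\mu\|$, we have $\|g-\mu\|\le d+2\|y-\mu\|$. Therefore

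$$\mathbb E[\mathcal L(g)]\le V+\big(d+2q\sqrt V\big)^2\le(1+2q+4q^2)(V+d^2).\qquad■$$
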